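\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
  \newtheorem{remark}{Remark}[section]

\theoremstyle{definition}
  \newtheorem{definition}{Definition}[section]
  \newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Gauge Noether Currents in Optimal Control]{A Sharp Smoothness Threshold for the Vanishing of Gauge Noether Currents in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49K15, 49S05, 58C25.}

\keywords{optimal control, Pontryagin extremals, gauge symmetry,
second Noether theorem, measurable controls, Sard theorem.}

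\begin{abstract}
Consider an optimal control problem with $r$ controls and an arbitrary control set, which is invariant, up to an exact differential, under an infinitesimal gauge symmetry. The generator may depend on the control, and both the data and the generator are of class $C^s$, $s\ge 1$. We prove that if $r\le 2s+1$, then all the Noether currents vanish almost everywhere along every Pontryagin extremal, normal or abnormal, with bounded measurable control. The bound is sharp: for every $r\ge 2s+2$ there is a problem in which a current is not even constant along a minimizer. We also show that the second Noether theorem of Torres does not hold as stated when its weights are allowed to be nonzero, and we give a corrected form of that case, valid for instance for absolutely continuous controls.
\end{abstract}

\maketitle

\section{Introduction}

In 1918 Emmy Noether \cite{Noether} proved two theorems on variational integrals that admit a continuous group. The first concerns groups with finitely many parameters, and it gives first integrals of the Euler--Lagrange equations. The second concerns gauge groups, which depend on arbitrary functions, and it gives identities between these equations. Noether also saw that the conservation laws of a gauge group are of a special, ``improper'' kind. For one independent variable, they say that certain quantities are zero along the smooth solutions.

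This fact is basic in the Dirac--Bergmann theory, where the coefficients of a gauge generator form a chain of constraints (\emph{see} \cite{Castellani,HT}, and \cite{CLM} for a geometric account). Gauge symmetries of general analytic systems, including control systems, were described by Lyakhovich and Sharapov \cite{LS}. Recently Abakumova and Lyakhovich \cite{AL} obtained the second theorem, its converse and the triviality of the currents for actions subject to differential constraints. All these works deal with smooth data and smooth solutions, and pass from one constraint to the next by differentiating along a solution.

In optimal control the extremals are not smooth, since the control is only measurable. A second Noether theorem for this setting was stated by Torres \cite{Torres}, and was later applied to Herglotz problems in \cite{SMT}. There the control set is open, the symmetry involves $k$ arbitrary functions and their derivatives up to order $m$, and the conclusion is that $k(m+1)$ explicit currents are constant along the Pontryagin extremals. The transformations may depend on the control, and the invariance condition contains certain constant weights. Invariance to first order only (\textrm{cf.} \cite{TorresQuasi}) and problems with constraints are proposed in \cite{Torres} for further study.

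Dependence on the control is a real difficulty. A current is then a function of a merely measurable $u(t)$, and the chain rule is not available. For a one-parameter symmetry, the conservation law may fail at a single jump of the control, even for polynomial data (Example~\ref{ex:first}). We determine what happens for gauge symmetries. Let the data and the infinitesimal generator be of class $C^s$, $s\ge1$, let $r$ be the number of controls, and let the weights be zero.
\begin{itemize}
\item[(i)] If $r\le 2s+1$, all $k(m+1)$ currents are \emph{zero} almost everywhere along every Pontryagin extremal (Theorem~\ref{t:main}). The control set is any set to which the generator is tangent. Invariant state and mixed constraints are allowed (Corollary~\ref{c:constraints}).
\item[(ii)] If $r\ge 2s+2$, a current can be any prescribed smooth function of time along a normal minimizing extremal (Theorem~\ref{t:sharp}).
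\end{itemize}
Thus in class $C^1$ the theorem is true for three controls and false for four, and in class $C^\infty$ it is true for any number of controls. Theorem~\ref{t:main} also gives three conditions under which no bound on $r$ is needed. With nonzero weights the statement of \cite{Torres} is not correct (Example~\ref{ex:weights}). Theorem~\ref{t:weights} gives the values of the currents in that case, if the control is absolutely continuous, or if the change of time does not involve the control and the domain of the generator is connected.

The chain of identities from which we start is the classical one \cite{Castellani}. What is new is the passage from these identities to measurable extremals. It rests on a Sard-type lemma, for which we use Yomdin's method of polynomial approximation \cite{Yomdin,YC}, and on a topological argument that gains one more dimension. The counterexample borrows its self-similar pattern from the examples of Whitney \cite{Whitney} and Kaufman \cite{Kaufman}.

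\section{The Optimal Control Problem}

Fix an integer $s\ge1$, an arbitrary set $\Omega\subseteq\R^r$, and functions $L$ and $\varphi$ of class $C^s$ on $\R\times\R^n\times\R^r$, with values in $\R$ and $\R^n$ respectively. The problem is
\begin{equation*}
\int_a^b L(t,x(t),u(t))\,\dd t\longrightarrow\min,\qquad
\dot x(t)=\varphi(t,x(t),u(t)),\quad u(t)\in\Omega\quad\text{a.e.},
\end{equation*}
where $x(\cdot)$ is absolutely continuous and $u(\cdot)$ is measurable and essentially bounded. Boundary conditions will play no role. Variables written as subscripts denote partial derivatives, and a dot denotes the total derivative with respect to $t$. The Hamiltonian is
\begin{equation*}
H(t,x,u,\psi_0,\psi)=\psi_0L(t,x,u)+\psi\cdot\varphi(t,x,u).
\end{equation*}
A \emph{Pontryagin extremal} consists of a pair $(x(\cdot),u(\cdot))$ as above, a constant $\psi_0\le0$, and an absolutely continuous covector $\psi(\cdot)$, such that for almost all $t$
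\begin{equation}\label{e:pmp}
\dot\psi=-H_x,\qquad
H(t,x(t),u(t),\psi_0,\psi(t))=\max_{u\in\Omega}H(t,x(t),u,\psi_0,\psi(t)).
\end{equation}
It is \emph{abnormal} when $\psi_0=0$ and \emph{normal} when $\psi_0<0$.

We shall use two standard consequences of \eqref{e:pmp} (\textrm{cf.} \cite{PBGM}). First, there is a Lipschitz function $h$ such that along the extremal
\begin{equation}\label{e:h}
h=H,\qquad \dot h=H_t\qquad\text{a.e.}
\end{equation}
Indeed, let $h(t)$ be the supremum of $H(t,x(t),\cdot,\psi_0,\psi(t))$ over a bounded subset of $\Omega$ that contains almost all values of the control. For almost every $t$, the function $t'\mapsto H(t',x(t'),u(t),\psi_0,\psi(t'))-h(t')$ attains its maximum $0$ at $t'=t$, and has there the derivative $H_t-\dot h$.

Second, let $T_\Omega(u)$ be the cone of all limits of sequences $(u_l-u)/\eps_l$ with $u_l\in\Omega$ and $\eps_l\downarrow0$. Then, for almost all $t$,
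\begin{equation}\label{e:stat}
H_u\cdot e\le0\qquad\text{for every } e\in T_\Omega(u(t)).
\end{equation}

\section{Main Results}

Let $\cO\subseteq\R^r$ be an open set containing $\Omega$. By a \emph{smooth arc} we mean a $C^1$ solution $(x(\cdot),u(\cdot))$ of $\dot x=\varphi$, defined on a subinterval of $[a,b]$, with $u(t)\in\cO$.

\begin{definition}\label{d:gauge}
For $0\le i\le m$ and $1\le j\le k$, let $\lambda_j^i$ be real constants, called \emph{weights}. Let $\tau_j^i$, $f_j^i$, $\xi_j^i$ be $C^s$ functions on $[a,b]\times\R^n\times\cO$, with values in $\R$, $\R$, $\R^n$, and let $\eta_j^i$ be continuous functions on the same set, with values in $\R^r$. Given $p\in C^\infty([a,b];\R^k)$, put $\tau=\sum_{i,j}\tau_j^i\,p_j^{(i)}(t)$, and define $f$, $\xi$, $\eta$, $\lambda$ in the same way. These data form an \emph{infinitesimal gauge symmetry of class $C^s$} if
\begin{align}
\lambda\dot L+\dot f&=L_t\tau+L_x\cdot\xi+L_u\cdot\eta+L\dot\tau,\label{e:inv1}\\
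\dot\xi&=\varphi_t\tau+\varphi_x\xi+\varphi_u\eta+\varphi\dot\tau\label{e:inv2}
\end{align}
for every $p$ along every smooth arc, and $\pm\eta_j^i(t,x,u)\in T_\Omega(u)$ whenever $u\in\Omega$.
\end{definition}

\begin{definition}
The \emph{currents} of the symmetry are the $k(m+1)$ functions
\begin{equation*}
C_j^i=\psi_0\left(f_j^i+\lambda_j^iL\right)+\psi\cdot\xi_j^i-H\tau_j^i .
\end{equation*}
\end{definition}

\begin{remark}
In \cite{Torres} the set $\Omega=\cO$ is open, so that the tangency condition is void. One is given functions $T,X,U,F$ of $(t,x,u,p,\dots,p^{(m)})$, with $(T,X,U)=(t,x,u)$ for $p\equiv0$, such that
\begin{equation}\label{e:finite}
\lambda\dot L+L+\dot F=L(T,X,U)\,\dot T,\qquad \dot X=\varphi(T,X,U)\,\dot T.
\end{equation}
Suppose that the derivatives of $T,X,F$ with respect to the $p_j^{(i)}$ are of class $C^1$. (Only $T,X,U,F\in C^1$ is stated in \cite{Torres}, but the proof given there differentiates these derivatives.) Replacing $p$ by $\eps p$ and differentiating at $\eps=0$, we get \eqref{e:inv1} and \eqref{e:inv2}, and the $C_j^i$ are exactly the currents of \cite{Torres}.
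\end{remark}

\begin{remark}
Invariance is required along smooth arcs only. If $T$ and $X$ had to be absolutely continuous along all admissible pairs, then controls with one jump would show that they do not depend on $u$. This is the easy case (c) below.
\end{remark}

\begin{theorem}[Vanishing of the currents]\label{t:main}
Let the problem admit an infinitesimal gauge symmetry of class $C^s$, and let $(x(\cdot),u(\cdot),\psi_0,\psi(\cdot))$ be a Pontryagin extremal. Assume at least one of the following:
\begin{itemize}
\item[(a)] $r\le 2s+1$;
\item[(b)] for almost all $t$, $u(t)$ lies in a fixed set of $\sigma$-finite $2s$-dimensional Hausdorff measure;
\item[(c)] the functions $\tau_j^i$ do not depend on $u$;
\item[(d)] $\Omega$ is open and convex, and for almost all $t$ the set of maximizers in \eqref{e:pmp} is compact.
\end{itemize}
If the weights are zero, or if the extremal is abnormal, then
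\begin{equation}\label{e:vanish}
C_j^i(t,x(t),u(t),\psi_0,\psi(t))=0\qquad\text{a.e. on }[a,b]
\end{equation}
for all $i$ and $j$. More generally, if $j$ and $q\in\{0,\dots,m\}$ are such that $\psi_0\lambda_j^i=0$ for all $i\ge q$, then \eqref{e:vanish} holds for this $j$ and all $i\ge q$.
\end{theorem}

\begin{theorem}[Sharpness]\label{t:sharp}
Let $s\ge1$ and $r\ge2s+2$. There exist a problem of class $C^s$, with $n=1$ and $\Omega$ bounded, open and convex, and a normal extremal of it which is a global minimizer, with the following property. For every $\beta\in C^\infty([a,b];\R)$ the problem has an infinitesimal gauge symmetry of class $C^s$, with $k=1$ and zero weights, whose current $C_1^0$ equals $\beta(t)$ along this extremal.

The control is continuous outside a countable set. For any given $\eps>0$, its range can be taken of Hausdorff dimension less than $2s+\eps$.
\end{theorem}

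So neither the bound in (a) nor the dimension in (b) can be increased. Theorem~\ref{t:sharp} is proved in \S\ref{sec:examples}.

\begin{theorem}[Nonzero weights]\label{t:weights}
Consider an infinitesimal gauge symmetry of class $C^1$, an index $j$ for which not all $\lambda_j^i$ vanish, and a normal extremal. Assume either that $u:[a,b]\to\Omega$ is absolutely continuous, or that \textup{(c)} holds and $\cO$ is connected. Then $L(t,x(t),u(t))$ agrees almost everywhere with a smooth function $\ell$ such that
\begin{equation}\label{e:weights}
\sum_{l=0}^m(-1)^l\lambda_j^l\,\ell^{(l+1)}=0,\qquad
C_j^i=\psi_0\sum_{l=i}^m(-1)^{l-i}\lambda_j^l\,\ell^{(l-i)}\quad\text{a.e.}
\end{equation}
along the extremal, for $0\le i\le m$. In particular, $C_j^0,\dots,C_j^m$ are all constant if and only if $\ell$ is constant.
\end{theorem}

The proofs need four lemmas. We fix $j$ and omit it from the notation. We also fix $\psi_0$, which in the lemmas may have either sign. Write $z=(t,x,\psi)\in(a,b)\times\R^n\times\R^n$, and regard $H$ and $C^i$ as $C^1$ functions of $(z,u)$. Put
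\begin{equation*}
\cD C=C_t+C_x\cdot\varphi-H_x\cdot C_\psi .
\end{equation*}
Quantities with upper index $-1$ are zero.

\begin{lemma}\label{l:chain}
For all $z$ and all $u\in\cO$ one has $C^m=\psi_0\lambda^mL$ and, for $0\le i\le m$,
\begin{align}
C^i_u&=-\tau^iH_u,\label{e:contact}\\
\cD C^i&=\psi_0\lambda^{i-1}L-C^{i-1}+H_u\cdot\eta^i.\label{e:chain}
\end{align}
\end{lemma}

\begin{proof}
Let only the $j$-th gauge function be nonzero, and call it $p$. Take a smooth arc and a solution of $\dot\psi=-H_x$ along it, so that $\dot H=H_t+H_u\cdot\dot u$. Adding $\psi_0$ times \eqref{e:inv1} to $\psi$ times \eqref{e:inv2}, we find
\begin{equation*}
\frac{\dd}{\dd t}\sum_iC^ip^{(i)}=\psi_0\dot\lambda L+H_u\cdot(\eta-\tau\dot u).
\end{equation*}
The left-hand side is $\sum_i\bigl[(\cD C^i+C^i_u\cdot\dot u)p^{(i)}+C^ip^{(i+1)}\bigr]$. At any instant the values of $x,\psi,u,\dot u,p,\dots,p^{(m+1)}$ can be prescribed freely, so we may compare coefficients.
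\end{proof}

The next lemma says that a current is constant on every connected subset of a level set of $H(z,\cdot)$, even one that contains no rectifiable curve. It is akin to the fact that maps of rank at most one factor through trees (\emph{see} \cite{EH}), but it has a short direct proof.

\begin{lemma}\label{l:osc}
Let $B$ be a bounded open convex set with $\overline B\subset\cO$, and let $z$ range over a compact set. There is a constant $c$ such that, for every connected set $W\subseteq B$ and all $u,u'\in W$,
\begin{equation*}
|C^i(z,u)-C^i(z,u')|\le c\,\Bigl(\sup_WH(z,\cdot)-\inf_WH(z,\cdot)\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Fix $z$, and put $K=H(z,\cdot)-H(z,u)$ and $G=C^i+K\tau^i$ on $B$. By \eqref{e:contact}, $\dd G=K\,\dd\tau^i$. For any $C^1$ function $g$ one has $\dd(g\,\dd\tau^i)=\dd g\wedge\dd\tau^i$ in the sense of distributions, as is seen by mollifying $\tau^i$. Hence $\dd K\wedge\dd\tau^i=0$, and the continuous form $\chi(K)\,\dd\tau^i$ is closed for every $\chi\in C^1(\R)$. Since $B$ is convex, this form is the differential of a $C^1$ function $G_\chi$.

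Given $\eps>\sup_W|K|$, choose $\chi$ that vanishes near the closure of $K(W)$ and satisfies $|\chi(y)-y|\le\eps$ for all $y$. Then $G_\chi$ is locally constant near $W$, and therefore constant on $W$. Also $|\dd(G-G_\chi)|\le\eps|\tau_u^i|$ on $B$. Integration along the segment from $u$ to $u'$ gives $|G(u)-G(u')|\le\eps\operatorname{diam}B\,\sup_B|\tau^i_u|$. Finally, $|G-C^i|\le\eps\sup_B|\tau^i|$ on $W$. Letting $\eps\downarrow\sup_W|K|$, we obtain the result.
\end{proof}

Let $V$ be a nonempty bounded open set such that the convex hull of $\overline V$ lies in $\cO$, and put $h_V(z)=\max_{\overline V}H(z,\cdot)$. We call $(z,V)$ a \emph{cap} if $\max_{\partial V}H(z,\cdot)<h_V(z)$. For fixed $V$ this is an open condition on $z$.

\begin{lemma}\label{l:cap}
Suppose that $0\le q\le m$ and $\psi_0\lambda^i=0$ for all $i\ge q$. If $(z,V)$ is a cap, $u\in V$ and $H(z,u)=h_V(z)$, then $C^i(z,u)=0$ for all $i\ge q$.
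\end{lemma}

\begin{proof}
Let $(Z_i)$ be the assertion that, for every cap $(z,V)$, the function $C^i(z,\cdot)$ has a zero in $V$. By Lemma~\ref{l:chain}, $(Z_m)$ is true.

Assume $(Z_i)$, and let $(z_0,V)$ be a cap. We claim that there is a constant $c$ such that, for $z$ near $z_0$,
\begin{equation}\label{e:gap}
|C^i(z,u)|\le c\,\bigl(h_V(z)-H(z,u)\bigr)\quad\text{if } u\in V,\ H(z,u)>\max_{\partial V}H(z,\cdot).
\end{equation}
Take $\gamma$ with $\max_{\partial V}H(z,\cdot)<\gamma<H(z,u)$, and let $W$ be the component of $V\cap\{H(z,\cdot)>\gamma\}$ that contains $u$. Then $H(z,\cdot)=\gamma$ on $\partial W$. So $(z,W)$ is a cap, and $C^i(z,\cdot)$ has a zero in $W$. Lemma~\ref{l:osc}, applied with a fixed $B\supset\overline V$, gives $|C^i(z,u)|\le c\,(h_V(z)-\gamma)$. Letting $\gamma\uparrow H(z,u)$, we get \eqref{e:gap}. In particular, $(Z_i)$ implies the conclusion of the lemma for the index $i$.

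It remains to deduce $(Z_{i-1})$ when $i>q$. The function $h_V$ is locally Lipschitz, so it is differentiable at points $z_1$ arbitrarily close to $z_0$. For such a point let $u_1\in V$ maximize $H(z_1,\cdot)$. The function $h_V-H(\cdot,u_1)$ is nonnegative, and at $z_1$ it is zero and differentiable. It is therefore $o(|z-z_1|)$, and by \eqref{e:gap} so is $C^i(z,u_1)$. Thus $C^i_z(z_1,u_1)=0$, whence $\cD C^i(z_1,u_1)=0$. Since also $H_u(z_1,u_1)=0$, identity \eqref{e:chain} gives $C^{i-1}(z_1,u_1)=0$. As $z_1\to z_0$, a subsequence of the points $u_1$ converges to a maximizer of $H(z_0,\cdot)$ on $\overline V$. This limit lies in $V$ and is a zero of $C^{i-1}(z_0,\cdot)$.
\end{proof}

Now let $x(\cdot)$, $\psi(\cdot)$, $h(\cdot)$ be any functions on $(a,b)$, let $I$ be the set of points where all three are differentiable, and write $z(t)=(t,x(t),\psi(t))$. For a fixed $i$ put
\begin{equation*}
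K(t,u)=H(z(t),u)-h(t),\qquad G(t,u)=C^i(z(t),u)+K(t,u)\,\tau^i(t,u),
\end{equation*}
where $\tau^i(t,u)$ is short for $\tau^i(t,x(t),u)$. By \eqref{e:contact},
\begin{equation}\label{e:product}
G_u=K\,\tau_u^i .
\end{equation}
In what follows $G_t$ and $K_t$ are the derivatives of these composite functions at fixed $u$. For $t\in I$ they exist and are continuous in $u$. We call $(t,u)\in I\times\cO$ \emph{exceptional} if
\begin{equation*}
K(t,u)=G(t,u)=0,\qquad G_t(t,u)\neq0 .
\end{equation*}
For a general $C^s$ function one expects a Sard theorem on sets of dimension $s$ (\textrm{cf.} \cite{Norton}). The product in \eqref{e:product} doubles this number.

\begin{lemma}\label{l:sard}
Let $S\subseteq\R^r$ have $\sigma$-finite $2s$-dimensional Hausdorff measure. Then the set of $t$ such that $(t,u)$ is exceptional for some $u\in S$ has Lebesgue measure zero.
\end{lemma}

We use the following fact on semialgebraic sets \cite[Ch.~4]{YC}. There is a number $c_*=c_*(r,s)$ such that, for every closed cube $Q'\subset\R^r$ of side $\eps$, all polynomials $P_0,\dots,P_r$ of degree at most $s$, and all $\delta_0,\dots,\delta_r\ge0$, the set
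\begin{equation}\label{e:semialg}
\{u\in Q' : |P_l(u)|\le\delta_l,\ l=0,\dots,r\}
\end{equation}
has at most $c_*$ connected components, and any two points of one component are joined within it by a curve of length at most $c_*\eps$.

\begin{proof}[Proof of Lemma~\ref{l:sard}]
For each exceptional $(t,u)$ there is a positive integer $\nu$ such that $|z(t)|+|h(t)|\le\nu$ and, whenever $|t'-t|\le1/\nu$,
\begin{equation*}
|z(t')-z(t)|+|h(t')-h(t)|\le\nu|t'-t|,\qquad |t'-t|\le\nu|G(t',u)|.
\end{equation*}
So the exceptional pairs form a countable union of sets $\Gamma$, on each of which $\nu$ is fixed, $t$ stays in an interval of length $1/\nu$, and $u$ stays in a closed cube $Q\subset\cO$. For $(t,u),(t',u')\in\Gamma$ we have
\begin{equation}\label{e:transv}
|t-t'|\le\nu|G(t,u')|=\nu\,|G(t,u')-G(t,u)|.
\end{equation}
By the \emph{times} of a set of pairs we mean its projection on the $t$-axis. As $t$ runs over the times of $\Gamma$, the derivatives up to order $s$ of $K(t,\cdot)$ and $\tau^i(t,\cdot)$ are uniformly bounded and equicontinuous on $Q$. On these times $K$ is Lipschitz in $t$, uniformly in $u\in Q$, and so is $\tau_u^i$ if $s\ge2$. Below, $c$ denotes constants that may depend on $\Gamma$.

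\emph{Step 1: $u$ on a fixed line.} Let $(t,u),(t',u')\in\Gamma$ and $|u-u'|\le\eps$. Then $|K(t,\cdot)|\le c\eps$ on the segment from $u$ to $u'$, and \eqref{e:product} and \eqref{e:transv} give $|t-t'|\le c\eps^2$. The part of a line that lies in $Q$ is covered by $c/\eps$ segments of length $\eps$. Hence the times of the exceptional pairs with $u$ on a given line form a null set.

\emph{Step 2: pairs with $\tau_u^i\ne0$.} Let $(t,u)$ be exceptional and, say, $\partial\tau^i/\partial u_1\neq0$ at $(t,u)$. Near $u$, the functions $\tau^i(t,\cdot),u_2,\dots,u_r$ are $C^1$ coordinates. By \eqref{e:product}, $G(t,\cdot)$ depends on the first of them only, and so does its derivative $K(t,\cdot)$. Thus $K=G=0$ on a piece of the level hypersurface of $\tau^i(t,\cdot)$ through $u$, and $G_t\ne0$ on this piece if it is small. The piece meets a line on which $u_2,\dots,u_r$ are rational constants. There are countably many such lines, so by Step~1 the times of these pairs form a null set.

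\emph{Step 3: pairs with $\tau_u^i=0$.} Discard all other pairs from $\Gamma$. Let $Q'\subseteq Q$ be a closed cube of side $\eps\le1$. Let $\Gamma'\subseteq\Gamma$ be a nonempty set of pairs with $u\in Q'$, whose times have diameter $\delta\le1$, and fix one of its times $t_0$. Let $P_0$ be the Taylor polynomial of degree $s$ of $K(t_0,\cdot)$, and let $P_1,\dots,P_r$ be those of degree $s-1$ of the components of $\tau_u^i(t_0,\cdot)$, all taken at the centre of $Q'$. For every time $t$ of $\Gamma'$ we have, on $Q'$,
\begin{align*}
|K(t,\cdot)-P_0|&\le\delta_0:=c\delta+\gamma(\eps)\eps^s,\\
|\tau_{u_l}^i(t,\cdot)-P_l|&\le\delta_l:=c\delta+c\eps^{s-1}\qquad(1\le l\le r).
\end{align*}
Here $\gamma$ is bounded, depends only on $\Gamma$, and tends to $0$ with $\eps$. For $s=1$ the second estimate holds because $\tau_u^i$ is bounded.

The set \eqref{e:semialg} defined by these data contains $u$ for every $(t,u)\in\Gamma'$. On this set $|G_u(t,\cdot)|\le c\,\delta_0\delta_1$ for every time $t$ of $\Gamma'$, by \eqref{e:product}. Split $\Gamma'$ according to the component that contains $u$, integrate $G_u(t,\cdot)$ along the connecting curves, and use \eqref{e:transv}. We obtain at most $c_*$ subsets, the times of each having diameter at most
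\begin{equation*}
c\,\eps\,\delta_0\delta_1\le c\,\eps\,\delta+c\,\gamma(\eps)\eps^{2s}.
\end{equation*}
Start with all the pairs of $\Gamma$ for which $u\in Q'$, and apply this splitting $2s+1$ times in succession. Their times are then covered by at most $c_*^{2s+1}$ intervals, each of length at most $c\,(\eps+\gamma(\eps))\eps^{2s}$.

We may assume that $S$ has finite $2s$-dimensional measure. Then $S\cap Q$ has coverings by cubes in $Q$ whose sides $\eps_1,\eps_2,\dots$ are uniformly as small as we wish, while $\sum_l\eps_l^{2s}$ stays bounded. The total length of the corresponding intervals tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Form $K$ and $G$ from the extremal and the function $h$ of \eqref{e:h}. For almost every $t$ we have $K=K_t=0$ at $(t,u(t))$, so that $G=C^i$ and $G_t=\cD C^i$ there. By \eqref{e:stat} and the tangency of $\pm\eta^i$, also $H_u\cdot\eta^i=0$. Hence \eqref{e:chain} gives, at $(t,u(t))$ and for almost every $t$,
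\begin{equation}\label{e:key}
K=0,\qquad G=C^i,\qquad G_t=\psi_0\lambda^{i-1}L-C^{i-1}.
\end{equation}

In case (d), surround the set of maximizers by a bounded open set $V$ with $\overline V\subset\Omega$. Then $(z(t),V)$ is a cap, and Lemma~\ref{l:cap} gives the result.

In the other cases we use descending induction on $i$. By Lemma~\ref{l:chain}, $C^m\equiv0$. Let $i>q$, and suppose that $C^i=0$ almost everywhere along the extremal. Let $E$ be the set of $t\in I$ at which \eqref{e:key} holds, $C^i=0$ and $C^{i-1}\ne0$. We must show that $E$ is null. Since $\psi_0\lambda^{i-1}=0$, the pair $(t,u(t))$ is exceptional for every $t\in E$.

In case (b) it suffices to apply Lemma~\ref{l:sard}.

In case (c), $G(t,\cdot)$ is constant on each component of $\cO$, by \eqref{e:product}. So each $t\in E$ is an isolated zero of $G(\cdot,u_*)$ for some rational point $u_*\in\cO$, and $E$ is countable.

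Consider case (a). We may assume $r\ge2$, because for $r=1$ condition (b) holds. Fix $t\in E$, and a closed ball $B\subset\cO$ centred at $u(t)$ on which $G_t(t,\cdot)\neq0$. Let $Z$ be the connected component of $u(t)$ in the compact set $Z_0=\{u\in B:K(t,u)=0\}$. We claim that $Z$ has more than one point.

Suppose not. In a compact metric space a component is an intersection of sets that are both open and closed. Hence $u(t)$ has arbitrarily small connected open neighbourhoods $W$ in $\R^r$ with $\partial W\cap Z_0=\emptyset$. Let $W_\infty$ be the unbounded component of $\R^r\setminus\overline W$, and put $V=\R^r\setminus\overline{W_\infty}$. Then $W\subseteq V$ and $\partial V\subseteq\partial W_\infty\subseteq\partial W$. As $r\ge2$, the set $V$ lies in every closed ball that contains $W$. Now every component of the complement of a continuum in $\R^r$, $r\ge2$, has connected boundary (the Brouwer property, \emph{see} \cite[Ch.~II, \S4]{Wilder}). So $\partial W_\infty$ is connected, and $K(t,\cdot)$ has a constant nonzero sign on $\partial V$, while $K(t,u(t))=0$. If the sign is negative, $(z(t),V)$ is a cap. If it is positive, we get a cap on replacing $(\psi_0,\psi)$ by $(-\psi_0,-\psi)$, which only changes the signs of $H$ and of the currents. In both cases Lemma~\ref{l:cap} provides a zero of $C^{i-1}(z(t),\cdot)$ in $V$. Since $V$ is arbitrarily small, $C^{i-1}(z(t),u(t))=0$. This contradicts $t\in E$, and the claim is proved.

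By Lemma~\ref{l:osc}, $C^i(z(t),\cdot)$ is constant on $Z$, and hence zero there. Therefore $(t,u)$ is exceptional for every $u\in Z$. Being connected and not a point, $Z$ meets the set $S$ of all points that have a rational coordinate. This set is a countable union of hyperplanes, of dimension $r-1\le2s$. By Lemma~\ref{l:sard}, $E$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weights}]
Under either hypothesis, $t\mapsto G(t,u(t))$ is absolutely continuous, with derivative $G_t(t,u(t))$ almost everywhere. In the first case this is the chain rule, since $G_u=K\tau_u^i=0$ along the extremal. In the second case $G$ does not depend on $u$. Write $\ell(t)=L(t,x(t),u(t))$. By Lemma~\ref{l:chain} and \eqref{e:key}, along the extremal and in the sense of distributions,
\begin{equation*}
C^m=\psi_0\lambda^m\ell,\qquad C^{i-1}=\psi_0\lambda^{i-1}\ell-\dot C^i\quad(1\le i\le m),\qquad \dot C^0=0.
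\end{equation*}
This gives \eqref{e:weights} in the sense of distributions. A distribution that solves a nontrivial homogeneous linear differential equation with constant coefficients is a smooth function. For the last assertion, note that $C^i=\psi_0\lambda^i\ell$ when $i$ is the largest index with $\lambda^i\ne0$.
\end{proof}

Cases (a)--(c) used neither the absolute continuity of $\psi$ nor the boundedness of the control. They therefore extend to problems with constraints $\phi(t,x,u)\le0$, whose adjoint variables may jump (\textrm{cf.} \cite{HSV}).

\begin{corollary}\label{c:constraints}
Let the problem admit an infinitesimal gauge symmetry of class $C^s$. Let $\phi(t,x,u)$ be a $C^1$ vector function such that each component of $\phi_t\tau_j^i+\phi_x\xi_j^i+\phi_u\eta_j^i$ vanishes wherever the same component of $\phi$ does. Let $\psi_0$ be a constant, let $x,\psi,h$ be differentiable almost everywhere, and let $u$ take values in $\Omega$. Suppose that for almost every $t$ there is a covector $\mu$, with $\mu_l\phi_l=0$ for all $l$, such that
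\begin{gather*}
\dot x=\varphi,\qquad h=H,\qquad\dot\psi=-H_x+\mu\phi_x,\qquad\dot h=H_t-\mu\phi_t,\\
(H_u-\mu\phi_u)\cdot e\le0\quad\text{for all } e\in T_\Omega(u(t)).
\end{gather*}
If \textup{(a)}, \textup{(b)} or \textup{(c)} holds, then so do the conclusions of Theorem~\ref{t:main}.
\end{corollary}

\begin{proof}
Only \eqref{e:key} has to be checked. Since $G=\psi_0(f^i+\lambda^iL)+\psi\cdot\xi^i-h\tau^i$, the new terms add $\mu(\phi_x\xi^i+\phi_t\tau^i)=-\mu\phi_u\eta^i$ to $G_t$. This cancels the term $H_u\cdot\eta^i$ of \eqref{e:chain}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $\Xi$ be the rotation of $\R^2$ through a right angle. Consider the system
\begin{equation*}
\dot x=y\,\Xi x+v,\qquad\dot y=w,
\end{equation*}
with state $(x,y)\in\R^2\times\R$, controls $|v|\le1$ and $w\in\R$, and a smooth Lagrangian $L(|x|^2,|v|^2)$. The control set is not open. There is a gauge symmetry with zero weights, $\tau=f=0$, $\xi=(p\,\Xi x,\dot p)$ and $\eta=(p\,\Xi v,\ddot p)$. Let $\psi_1$ and $\psi_2$ be adjoint to $x$ and $y$. By Theorem~\ref{t:main}, both $\psi_2$ and the angular momentum $\psi_1\cdot\Xi x$ are zero along every extremal. By Corollary~\ref{c:constraints}, they remain zero almost everywhere in the presence of the obstacle $|x|^2\ge1$.
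\end{example}

\begin{example}\label{ex:first}
Theorem~\ref{t:main} cannot be obtained by freezing $p$ and appealing to a one-parameter theorem. Let $n=r=1$, $\Omega=\R$, $\varphi=u$ and $L=(u^2-1)^2$. Put $f(u)=\int_0^uL(u')\,\dd u'$ and
\begin{equation*}
T=t+\eps u,\qquad X=x+\eps u^2/2,\qquad U=u,\qquad F=\eps f(u).
\end{equation*}
For constant $\eps$, the equations \eqref{e:finite} hold with $\lambda=0$ along all smooth arcs. Every control with values $\pm1$ gives an extremal, with $\psi_0=-1$, $\psi=0$ and $H=0$. Along it the Noether quantity $\psi_0f+\psi u^2/2-Hu$ equals $-8u(t)/15$, which changes at each switch.
\end{example}

\begin{example}\label{ex:weights}
Let $n=r=k=m=1$, $\Omega=\R$, $\varphi=u$ and $L=t$. Take $(T,X,U)=(t,x,u)$, $F=-p$, $\lambda^0=0$ and $\lambda^1=1$. Then \eqref{e:finite} holds along all admissible pairs, so the hypotheses of \cite[Theorem~3.1]{Torres} are satisfied. Every admissible pair is an extremal, with $\psi_0=-1$ and $\psi=0$. The current $C^1=-t$ is not constant, in agreement with \eqref{e:weights}. The proof in \cite{Torres} interchanges $\dd/\dd t$ and $\partial/\partial p_j^{(i)}$, whose commutator for $i\ge1$ is, up to sign, $\partial/\partial p_j^{(i-1)}$.
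\end{example}

Our last example shows that the threshold is exact.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Write $u=(v,w)\in\R^{r-1}\times\R$, and let $\Omega=\cO=\{|v|<1\}\times(1,2)$. We take $\varphi=0$ and $[a,b]=[0,\kappa]$, where $\kappa\in(0,1]$ will be chosen small.

\emph{Step 1: a Cantor set.} Fix $\alpha\in(s,s+\frac12)$, and an even integer $N>s+1$ with $\alpha(1-1/N)>s$. For an integer $M>16$ put
\begin{equation*}
\mu=M^{-1/2},\qquad\rho=\mu^{1/\alpha},\qquad\delta=\mu^{1/N}.
\end{equation*}
Then
\begin{equation}\label{e:scales}
\mu<\tfrac14,\qquad\rho\le\delta,\qquad\mu<\mu/\delta<\rho^s.
\end{equation}
Since $2\alpha<r-1$, we have $M\rho^{r-1}\to0$ as $M\to\infty$. Fix $M$ so large that $\{|v|<\frac12\}$ contains $M$ disjoint closed balls of radius $\rho$. Repeating this pattern by similarities, starting from the closed unit ball, we attach to each word $\omega$ of length $l\ge0$ in the digits $0,\dots,M-1$ a closed ball $B_\omega$, with centre $v_\omega$ and radius $\rho^l$. We call $l$ its generation. Let $\mathcal{C}$ be the set of points that lie in a ball of every generation. It is covered by $M^l=\rho^{-2\alpha l}$ balls of radius $\rho^l$, so its Hausdorff dimension is at most $2\alpha$. For $l\ge1$, let $\omega_l(v)$ be the last digit of $\omega$ if $v$ lies in a ball $B_\omega$ of generation $l$, and let $\omega_l(v)=0$ if there is no such ball.

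We say that a sequence of $C^s$ functions $g_l$, given on open sets, has \emph{size} $\gamma^l$ if their derivatives of each order $j=0,\dots,s$ are bounded by $\mathrm{const}\cdot\gamma^l\rho^{-jl}$. Sizes multiply under products. A function with bounded derivatives, composed with a sequence of size $1$, has size $1$. If the $g_l$ have size $\gamma^l$ on a common domain and $\gamma<\rho^s$, then $\sum_lg_l$ is of class $C^s$, with bounded derivatives.

\emph{Step 2: the Lagrangian.} Let $A_0$ be smooth, equal to $\mu$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$, with $A_0'>0$ on $(\frac12,1)$. Put
\begin{equation*}
A(v)=1+\sum_{l\ge0}\ \sum_{|\omega|=l}\mu^l\left(A_0\bigl(|v-v_\omega|/\rho^l\bigr)-1\right).
\end{equation*}
The inner sum has size $\mu^l$, so $A\in C^s$. On a ball $B_\omega$ of generation $l$, outside the balls of the next generation, $A=\mu^lA_0(|v-v_\omega|/\rho^l)$. On $\mathcal{C}$ we have $A=0$. Thus $A\ge0$, and the set $\{A<\mu^l\}$ lies in the interior of the balls of generation $l$. On this set $\omega_l$ is locally constant. So are the terms of $A$ of generation less than $l$, and hence $A$ has size $\mu^l$ there.

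Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Define
\begin{equation*}
\vartheta(v,c)=\kappa\sum_{l\ge1}\mu^{2l}\,\omega_l(v)\,\zeta(c/\mu^l)\in[0,\kappa].
\end{equation*}
This function is $C^1$ in $c$, and its derivative $\vartheta'$ with respect to $c$ satisfies $|\vartheta'|\le\mathrm{const}\cdot\kappa$.

Suppose that a $C^s$ function $g\ge A$ has size $\mu^l$ on $\{g<\mu^l\}$. Then $\omega_l\,\zeta(g/\mu^l)$ and $\omega_l\,\zeta'(g/\mu^l)$ have size $1$ on the whole domain of $g$, because $\omega_l$ is locally constant where $g<\mu^l$ and the other factor vanishes where $g>\frac34\mu^l$. By \eqref{e:scales} it follows that
\begin{equation}\label{e:compose}
\vartheta(v,g),\ \vartheta'(v,g)\in C^s,\qquad \dd\bigl(\vartheta(v,g)\bigr)=\vartheta'(v,g)\,\dd g,
\end{equation}
and both functions have bounded derivatives. This applies to $g=A$ on $\R^{r-1}$. So
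\begin{equation*}
\theta(v)=\vartheta(v,A(v)),\qquad y=t-\theta(v),\qquad L(t,v,w)=A(v)+w\,y^N
\end{equation*}
are everywhere of class $C^s$. From now on we work on $[0,\kappa]\times\Omega$, where $|y|\le1$ and $L\ge A\ge0$.

For $0\le\eps\le1$ let $g_\eps=A+\eps wy^N$. Where $g_\eps<\mu^l$, the derivatives of order $j\le s$ of $\eps wy^N$ are bounded by a constant times
\begin{equation*}
\eps|y|^{N-j}\le(\eps y^N)^{1-j/N}\le\mu^l\delta^{-jl}\le\mu^l\rho^{-jl}.
\end{equation*}
So \eqref{e:compose} applies to $g_\eps$, uniformly in $\eps$. Therefore the functions
\begin{equation*}
\Theta=\vartheta(v,L),\qquad\sigma=\vartheta'(v,L),\qquad R=\int_0^1\vartheta'(v,g_\eps)\,\dd\eps
\end{equation*}
are of class $C^s$, and
\begin{equation}\label{e:Theta}
\dd\Theta=\sigma\,\dd L,\qquad\Theta-\theta=wRy^N .
\end{equation}

\emph{Step 3: two divisions by $L_u$.} We claim that there are $C^s$ maps $Y_1$ and $Y_2$, with values in $\R^r$, such that
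\begin{equation}\label{e:division}
(\Theta-t)^N=L_u\cdot Y_1,\qquad\sigma L_t=L_u\cdot Y_2 .
\end{equation}
We have $L_w=y^N$ and $\Theta-t=-y(1-wRy^{N-1})$. So we may take $Y_1=\bigl(0,(1-wRy^{N-1})^N\bigr)$.

For $Y_2$, note first that $L_t=Nwy^{N-1}$ and $\theta_v=\vartheta'(v,A)A_v$. Hence $L_v=JA_v$, where $J=1-L_t\,\vartheta'(v,A)$ is $C^s$ with bounded derivatives. Fix $\kappa$ so small that $J\ge\frac12$. Write
\begin{equation*}
\sigma=\sum_{l\ge1}\sigma_l,\qquad\sigma_l=\kappa\mu^l\omega_l\,\zeta'(L/\mu^l),\qquad\text{and put}\quad\chi_l=\zeta(4wy^N/\mu^l).
\end{equation*}
The function $\sigma_l$ has size $\mu^l$, and $\frac12\mu^l\le L\le\frac34\mu^l$ on its support. On $\{L<\mu^l\}$ we have $|y|\le\delta^l$, so that there $\chi_l$ has size $1$ and $L_t$ has size $(\mu/\delta)^l$.

On the support of $1-\chi_l$ we have $y^N\ge\mu^l/16$, hence $|y|\ge\delta^l/2$, because $N\ge4$. On the larger open set $\{|y|>\delta^l/4\}$ the function $1/y$ has size $\delta^{-l}$.

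On the support of $\sigma_l\chi_l$ we have $wy^N\le\frac3{16}\mu^l$, hence $\frac5{16}\mu^l\le A\le\frac34\mu^l$. On the larger open set $\{\frac14\mu^l<A<\frac78\mu^l\}$ we have $A=\mu^lA_0(|v-v_\omega|/\rho^l)$, with the argument of $A_0$ in a fixed compact subset of $(\frac12,1)$. So $A_v/|A_v|^2$ is smooth there, and has size $(\rho/\mu)^l$.

It follows that the terms of the series
\begin{equation*}
Y_2=\sum_{l\ge1}\left(\sigma_l\chi_l\,\frac{L_t\,A_v}{J\,|A_v|^2}\ ,\ \ \sigma_l(1-\chi_l)\,\frac{Nw}{y}\right),
\end{equation*}
extended by zero, have size $(\mu/\delta)^l$. By \eqref{e:scales}, $Y_2\in C^s$. The product of the $l$-th term with $L_u=(JA_v,y^N)$ is $\sigma_l\chi_lL_t+\sigma_l(1-\chi_l)L_t=\sigma_lL_t$. This proves \eqref{e:division}.

\emph{Step 4: the symmetry.} Let $m=N+1$. Given $p$, consider its Taylor polynomial
\begin{equation*}
P(t,c)=\sum_{i=0}^Np^{(i)}(t)\,\frac{(c-t)^i}{i!},\qquad\text{for which}\quad P_t=p^{(N+1)}(t)\,\frac{(c-t)^N}{N!}.
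\end{equation*}
With $P$, $P_t$ and $P_c$ evaluated at $c=\Theta$, put
\begin{equation*}
\tau=-\sigma P_c,\qquad\xi=0,\qquad\eta=\frac{p^{(N+1)}}{N!}\,Y_1+P_c\,Y_2,\qquad f=P+L\tau .
\end{equation*}
These expressions are linear in $p,\dots,p^{(m)}$, with $C^s$ coefficients. By \eqref{e:Theta}, $\dd f=P_t\,\dd t+L\,\dd\tau$. By \eqref{e:division}, $L_t\tau+L_u\cdot\eta=P_t$. Hence
\begin{equation}\label{e:lie}
\dd f=(L_t\tau+L_u\cdot\eta)\,\dd t+L\,\dd\tau,
\end{equation}
which gives \eqref{e:inv1} with zero weights. Equation \eqref{e:inv2} reads $0=0$. As $H=\psi_0L$, the currents are given by $\sum_iC^ip^{(i)}=\psi_0P(t,\Theta)$.

\emph{Step 5: the extremal.} For $t\in[0,\kappa]$, let $v(t)$ be the point of $\mathcal{C}$ whose digits $\omega_l$ are those of an expansion of $t/\kappa$ in base $M$. Put $u(t)=(v(t),\frac32)$ and $x(t)=0$. The control is continuous wherever the expansion is unique, that is, outside a countable set. Its range has dimension at most $2\alpha$, which can be taken arbitrarily close to $2s$.

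We have $A(v(t))=0$ and, since $\mu^2=1/M$, also $\theta(v(t))=t$. So $L(t,u(t))=0$. As $L\ge0$, the pair is a global minimizer, and it is an extremal with $\psi_0=-1$ and $\psi=0$. Along it $\Theta=t$, and therefore $\sum_iC^ip^{(i)}=-p(t)$. Finally, substitute $-\beta p$ for $p$ in Step~4. By the Leibniz rule we get another gauge symmetry, of the same order and class, and for it $C^0=\beta(t)$ along the extremal.
\end{proof}

\section{Concluding Remarks}

For zero weights, the vanishing of the gauge currents passes from smooth to measurable extremals, for all problems and symmetries of class $C^s$, exactly when $r\le2s+1$. The same bound is exact for the weaker property that the currents be constant.

In the example of Theorem~\ref{t:sharp} the component $\eta$ is of class $C^s$ as well, and \eqref{e:lie} says that the Lie derivative of $L\,\dd t$ along $\tau\,\partial_t+\eta\cdot\partial_u$ is exact. So for each $p$ the local flow of this field preserves the cost up to an exact differential. We do not claim that these flows depend on $p$ only through finitely many derivatives at the instant $t$, as the transformations in \eqref{e:finite} do.

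Two questions remain. The order $m$ in our example grows with $s$, and we do not know the least order for which a counterexample exists. It would also be of interest to find the threshold in the H\"older classes, and in the case when the data and the generator have different degrees of smoothness.

\end{document}
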